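\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Wavelet identification of the dimensionality of square-root density time series from small samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Time series of probability densities are often analyzed through their square roots. The usual approach first estimates each density, which requires a large sample in every period. We determine how many observations per period are really needed. If the densities are positive and continuous and their square roots span a space of dimension $r$, then $2r$ observations per period identify that space, whatever the law of the scores. With $2r-1$ observations not even $r$ is identified. Under a condition of serial dependence the exact threshold falls to $r$. For smooth densities, both thresholds are attained by consistent estimators, computed from the smallest eigenvalue of a matrix built from determinants of wavelet statistics. With $n$ periods, $m$ observations per period and smoothness $s$, the associated test of dimension $r$ attains the minimax separation rate $(nm^2)^{-s/(4s+1)}$ for all $2r\le m\le n^{2s}$. We also show that no fixed $m$ identifies the rank of the centred covariance of the square roots, or the dimension when densities may jump.
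\end{abstract}

\section{Introduction}

In economics, finance and demography, the object that evolves over time is often a whole distribution: of incomes in a year, of returns in a day, of ages at childbirth. Such a series is modeled by finding a few functions that account for its variation, so the first task is to decide how many are needed. For general curves this problem was studied by \citet{HV} and \citet{BYZ}. The latter separate signal from noise through lagged covariances, and \citet{HZ} apply their method to densities.

Linear expansions of a density can take negative values, and so densities are usually transformed first. Common choices are square roots \citep{PV,SJJ,Dai,ZM}, logarithms \citep{QDZ,ZC} and functions of the quantiles \citep{PM,ZKP}. \citet[Section 4.2]{FP} propose to estimate the dimension of the series $\sqrt{f_t}$ by applying a wavelet version of the method of \citet{BYZ} to estimates of $\sqrt{f_t}$. They give no theory for this proposal, and there is an obstacle. The conditional mean of any statistic of $m$ draws from $f_t$ is a polynomial in $f_t$, which $\sqrt{f_t}$ is not. The estimation error therefore carries a bias that follows the dynamics of $f_t$, and lagging does not remove it.

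The theory that we know for transformed densities avoids this bias by letting the individual samples grow. This is so in \citet{PM}, in \citet{ZC}, and for the training samples of \citet{QDZ}. Samples of bounded size have been treated for untransformed curves \citep{WMZ}, for testing that all densities are equal \citep{ZH}, and for finite mixtures. The closest result is due to \citet{VS}: a law with $k$ atoms on the set of distributions is determined by groups of $2k$ observations, and not by groups of $2k-1$. A finite-dimensional series of square roots, however, generally takes a continuum of values in an unknown curved family, and no fixed $m$ determines its law.

Here we show that the space spanned by the square roots can nevertheless be learned with fixed $m$. If its dimension is $r$, the exact threshold is $m=2r$ in general and $m=r$ under serial dependence (Theorem \ref{T:id}). As soon as $m$ reaches $2r$, the dimension can be tested at the same minimax rate as mere equality of the densities (Theorem \ref{T:rate}). Both thresholds are attained by estimators computable in polynomial time for fixed $m$ (Theorem \ref{T:est}).

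The method has two steps. First, $\sqrt f$ spans the kernel of an operator $B_f$ that is linear in $f$, and can thus be estimated without bias from one observation. This is an integration by parts of the kind used in Stein's method and in score matching \citep{Hyv}. Second, although the kernel of $B_{f_t}$ changes with $t$, the $q$-th exterior powers of these operators have a common null vector exactly when $r\le q$. This rests on the classical description of subspaces by Pl\"ucker coordinates \citep[Lecture 6]{Har}, and it turns the search for an unknown space into an eigenvalue problem. Our lower bounds build on moment matching along a segment of distributions, as in \citet{VS}, and on the random perturbations of \citet{Ing}.

Section \ref{S:dim} sets up the problem and Section \ref{S:wav} introduces the wavelet statistics. Section \ref{S:two} defines the estimators for the two sampling regimes. The main results are stated and proved in Section \ref{S:th}. Section \ref{S:ex} gives two counterexamples, and Section \ref{S:disc} concludes.

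\section{Dimension of a density time series}\label{S:dim}

Let $(f_t)_{t\in\mathbb Z}$ be a strictly stationary sequence of random densities on $I=[0,1]$, each continuous and strictly positive. Given the whole sequence, the observations $X_{t1},\ldots,X_{tm}$ have density $f_t$, and all observations are independent. Write $g_t=\sqrt{f_t}$, a unit vector of $L^2=L^2(I)$.

Let $\cV$ be the smallest closed subspace of $L^2$ that contains $g_0$ almost surely. We call $r=\dim\cV$ the \emph{dimension} of the series. If $r<\infty$, then $\cV$ is spanned by realizations of $g_0$, and
\[
\sqrt{f_t(x)}=\sum_{j=1}^r\xi_{tj}\varphi_j(x)
\]
for continuous functions $\varphi_j$. Both these functions and the law of the scores are unknown. The space $\cV$ is spanned by the mean of $g_0$ and the range of its covariance operator. The rank $d$ of that operator, which is the parameter of \citet{FP}, is therefore $r-1$ or $r$. Section \ref{S:ex} shows that no fixed $m$ resolves this last ambiguity.

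A \emph{polynomial of degree at most $k$} is a function of a density of the form
\[
y(f)=\int_{I^k}H(x_1,\ldots,x_k)f(x_1)\cdots f(x_k)\,dx,
\]
with $H$ bounded and measurable. If $y$ and $y'$ have degree at most $m$, then $\E y(f_0)$ and $\E\{y(f_0)y'(f_h)\}$, $h\ne0$, are expectations of functions of the observations.

We call the series \emph{$m$-informative} if, for each polynomial $y$ of degree at most $m$ with $P\{y(f_0)\neq0\}>0$, there are a lag $h\ne0$ and a polynomial $y'$ of degree at most $m$ such that $\E\{y(f_0)y'(f_h)\}\ne0$. This is a polynomial version of the requirement of \citet{BYZ} that the signal have no white noise component. It holds for every $m$ if $f_t$ is a function of the state of a stationary reversible Markov chain whose transition operator $Q$ is injective, since then $\E\{y(f_0)y(f_2)\}=\|Qy\|^2$. An example is a vector of independent Gaussian AR(1) processes with nonzero coefficients.

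Finally, for a subspace $V$ and a candidate dimension $q\geq1$, put
\[
\Delta(V)=\frac1n\sum_{t=1}^n\dist^2(g_t,V),\qquad \Delta_q=\min_{\dim V=q}\Delta(V).
\]
Thus $\Delta_q$ is the sum of the eigenvalues of $n^{-1}\sum_tg_t\otimes g_t$ beyond the $q$ largest.

\section{Wavelet based determinants}\label{S:wav}

Fix $s\ge2$. Let $e_1,e_2,\ldots$ be an orthonormal basis of $L^2$ made of boundary-corrected Daubechies wavelets of regularity greater than $s$, listed from coarse to fine. Put $\|\varphi\|_\sigma^2=\sum_kk^{2\sigma}\ip{\varphi}{e_k}^2$ and $\|\cdot\|=\|\cdot\|_0$. For $0\le\sigma\le s$ this norm is equivalent to that of the Sobolev space $H^\sigma(I)$ \citep{CDV}. Since $H^s$ embeds in $C^1$,
\begin{equation}\label{E:emb}
\sup_{x\in I}\sum_kk^{-2s}\{e_k(x)^2+e_k'(x)^2\}<\infty .
\end{equation}
For estimation we work in the class
\[
\cF=\{f\text{ a density on }I:\ f\ge1/L,\ \|f\|_s\le L\},\qquad L>\max(1,\|1\|_s).
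\]

For $u\in L^2$ let $u^\circ=u-\int_Iu$ and $U(x)=\int_0^xu^\circ$. For $\varphi\in C^1$ define
\[
\kappa_x(u,\varphi)=u^\circ(x)\varphi(x)+3U(x)\varphi'(x).
\]
As $U(0)=U(1)=0$, integration by parts gives, for $f\in\cF$,
\begin{equation}\label{E:stein}
\int_I\kappa_x(u,\varphi)f(x)\,dx=\int_IU\,(2f\varphi'-f'\varphi)=\ip{u}{B_f\varphi},\qquad
B_f\varphi=\Big(3\int_0^{\,\cdot}f'\varphi-2f\varphi\Big)^{\!\circ}.
\end{equation}
Since $2f\varphi'-f'\varphi=2f^{3/2}(\varphi/\sqrt f)'$, we have $B_f\varphi=0$ exactly when $\varphi$ is a multiple of $\sqrt f$.

Let $\cI$ be the set of strictly increasing tuples in $\N^q$. For $k\in\N^q$ write $\pi(k)=k_1\cdots k_q$ and $w(k)=k_q/\pi(k)$. A vector $\tau\in\ell^2(\cI)$ defines an alternating form on $L^2$ and has a smoothness norm:
\[
\tau(\ell_1,\ldots,\ell_q)=\sum_{i\in\cI}\tau_i\det[\ip{\ell_j}{e_{i_l}}]_{j,l},\qquad
\|\tau\|_s^2=\sum_{i\in\cI}\pi(i)^{2s}\tau_i^2 .
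\]
A space $V$ with orthonormal basis $\varphi_1,\ldots,\varphi_q$ determines, up to sign, the unit vector $\tau^V$ with coordinates $\det[\ip{\varphi_j}{e_{i_l}}]_{j,l}$. We call $\cR(V)=\|\tau^V\|_s$ the roughness of $V$. The Cauchy--Binet formula and Hadamard's inequality give $1\le\cR(V)\le\prod_j\|\varphi_j\|_s$.

Conversely, any finitely supported unit vector $\tau$ yields a space. Choose $a\in\cI$ maximizing $|\tau_a|/\pi(a)$, and define $v_1,\ldots,v_q\in L^2$ by
\begin{equation}\label{E:v}
\ip{v_j}{\ell}=\tau(e_{a_1},\ldots,e_{a_{j-1}},\ell,e_{a_{j+1}},\ldots,e_{a_q})/\tau_a .
\end{equation}
Their span $V(\tau)$ has dimension $q$, because $\ip{v_j}{e_{a_l}}=\delta_{jl}$.

The weighted exterior power of $B_f$ is the operator $\Omega_f$ given, for $k\in\N^q$, by
\begin{equation}\label{E:Om}
(\Omega_f\tau)_k=w(k)\,\tau(B_f^*e_{k_1},\ldots,B_f^*e_{k_q})
=w(k)\sum_{i\in\cI}\tau_i\det[\ip{e_{k_j}}{B_fe_{i_l}}]_{j,l}.
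\end{equation}
We also use $(\Theta_f\tau)_k=(\Omega_f\tau)_k/k_q$.

To estimate $\Omega_f$ from a sample, split the sample into $q$ disjoint groups $G_1,\ldots,G_q$ of equal and maximal size. Fix $J\ge q$, and put $[J]=\{1,\ldots,J\}$ and $\cI_J=\cI\cap[J]^q$. Define the matrix
\begin{equation}\label{E:Omhat}
\hat\Omega(k,i)=w(k)\det\Big[\frac1{|G_j|}\sum_{X\in G_j}\kappa_X(e_{k_j},e_{i_l})\Big]_{j,l},\qquad k\in[J]^q,\ i\in\cI_J .
\end{equation}
The rows of the determinant are independent. By \eqref{E:stein}, $\hat\Omega$ is therefore unbiased for the corresponding submatrix of $\Omega_f$. Lastly, let $W=\diag\{\pi(i)^{2s}:i\in\cI_J\}$, so that $\tau^\top W\tau=\|\tau\|_s^2$.

\section{Two sampling regimes}\label{S:two}

\subsection{Replication within periods}\label{S:within}

Suppose that $m\ge2q$. Apply \eqref{E:Omhat} to two disjoint subsamples of size $\lfloor m/2\rfloor$ from period $t$, obtaining $\hat\Omega_{t1}$ and $\hat\Omega_{t2}$. For a constant $A\ge1$ set
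\[
\epsilon=(nm^2)^{-s/(4s+1)},\qquad J=\max(q,\lceil\epsilon^{-1/s}\rceil),\qquad\eta=A\epsilon^2,
\]
and define
\[
\hat K=\frac1{2n}\sum_{t=1}^n\big(\hat\Omega_{t1}^\top\hat\Omega_{t2}+\hat\Omega_{t2}^\top\hat\Omega_{t1}\big),\qquad
T_q=\lambda_{\min}(\hat K+\eta W).
\]
Large values of $T_q$ are evidence that $r>q$. With $\hat\tau$ a unit eigenvector for $T_q$, the fitted space is $\hat V_q=V(\hat\tau)$. To estimate the dimension, take $A=\log n$ and
\[
\hat r=\min\{q\le m/2:\ T_q\le\eta\log n\},
\]
where $\min\emptyset=\infty$. No individual density is estimated at any stage.

\subsection{Replication through serial dependence}\label{S:lag}

If we only have $m\ge q$, other periods can replace the second subsample. Here take $s=2$, $\eta=n^{-1/2}$, $J=\max(q,\lceil n^{1/8}\rceil)$ and $p=\lceil\log n\rceil$. Apply \eqref{E:Omhat} to the whole sample of period $t$ and divide row $k$ by $k_q$, obtaining $\hat\Theta_t$. Let $\zeta_t$ be the column vector with entries $\prod_{j=1}^m\{e_{l_j}(X_{tj})/l_j\}$, $l\in[J]^m$. With $\otimes$ the Kronecker product, define
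\[
\hat M_h=\frac1n\sum_{t:\,1\le t,\,t+h\le n}\hat\Theta_t\otimes\zeta_{t+h},\qquad
S_q=\lambda_{\min}\Big(\sum_{0<|h|\le p}\hat M_h^\top\hat M_h+\eta W\Big).
\]
The sum over lags plays the role of the operator $K$ of \citet{BYZ}. The estimator is
\[
\tilde r=\min\{q\le m:\ S_q\le n^{-2/5}\}.
\]

\section{Theoretical results}\label{S:th}

Proposition \ref{P:eq} shows that the condition $\sqrt f\in V$ can be written as polynomial equations of degree at most $\dim V$, even for nowhere differentiable densities. It leads to the thresholds of Theorem \ref{T:id}. Propositions \ref{P:B}--\ref{P:sand} relate $T_q$ to the unexplained variation $\Delta_q$. They lead to the minimax rate in Theorem \ref{T:rate} and to consistency in Theorem \ref{T:est}.

\begin{prop}\label{P:eq}
Let $V$ be an $r$-dimensional space of continuous functions on $I$. There is a countable family $\cP_V$ of polynomials of degree at most $r$ such that a strictly positive continuous density $f$ satisfies $\sqrt f\in V$ if and only if $y(f)=0$ for all $y\in\cP_V$.
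\end{prop}

\begin{proof}
Let $\varphi=(\varphi_1,\ldots,\varphi_r)^\top$ be a basis of $V$, and let $V^2$ be the span of the products $\varphi_i\varphi_j$. Put in $\cP_V$ the functionals $f\mapsto\ip fu$, with $u$ ranging over a countable set of continuous functions dense in $(V^2)^\perp$. They all vanish exactly when $f\in V^2$, that is, when $f=\varphi^\top H\varphi$ for a symmetric matrix $H$.

The matrix $H$ need not be unique. Consider the real algebraic set
\[
Z=\{z\in\R^r:\ z^\top H_0z=0\text{ for every symmetric }H_0\text{ with }\varphi^\top H_0\varphi\equiv0\},
\]
which contains $\varphi(I)$. Call $(z,v)$ admissible if $z=c(0)$ and $v=c'(0)$ for a $C^1$ curve $c$ in $Z$. Differentiating $c^\top H_0c=0$ gives $z^\top H_0v=0$. Hence
\[
N_f(z,v)=(z^\top Hz)\,v-(z^\top Hv)\,z\in\R^r
\]
does not depend on the choice of $H$, and it is linear in $f\in V^2$. For admissible pairs, the determinants $\det[N_f(z_1,v_1),\ldots,N_f(z_r,v_r)]$ are forms of degree $r$ on the finite-dimensional space $V^2$. Complete $\cP_V$ with a basis of their span, composed with the orthogonal projection onto $V^2$.

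If $\sqrt f=a^\top\varphi$, take $H=aa^\top$. Then $a\neq0$ and $a^\top N_f(z,v)=0$ for all admissible pairs, so every determinant vanishes.

Conversely, suppose that all members of $\cP_V$ vanish at $f$. Then $f=\varphi^\top H\varphi$, and some $a\ne0$ is orthogonal to every $N_f(z,v)$. On $Z_+=\{z\in Z:z^\top Hz>0\}$ define $F(z)=a^\top z/(z^\top Hz)^{1/2}$. Along any $C^1$ curve $c$ in $Z_+$,
\[
(F\circ c)'=a^\top N_f(c,c')/(c^\top Hc)^{3/2}=0 .
\]
The set $Z_+$ is semialgebraic. Two points in the same connected component of such a set are joined within it by a continuous semialgebraic path, and that path is $C^1$ except at finitely many points \citep[Chapter 2]{BCR}. So $F$ is constant on each component. Since $f>0$, the connected set $\varphi(I)$ lies in $Z_+$, and hence $a^\top\varphi$ is a constant multiple of $\sqrt f$. The constant is nonzero because $a\ne0$. Thus $\sqrt f\in V$.
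\end{proof}

\begin{theorem}\label{T:id}
Let $(f_t)$ and $(f_t^*)$ be series as in Section \ref{S:dim}, with spaces $\cV$ and $\cV^*$, whose observations have the same law. Suppose that $\dim\cV=r<\infty$, with no restriction on $\dim\cV^*$.

(i) If $m\ge2r$, then $\cV^*=\cV$.

(ii) If $m\ge r$ and both series are $m$-informative, then $\cV^*=\cV$.

(iii) Both bounds are sharp for every $r\geq1$. There are two stationary series with values in $\cF$, of dimensions $r$ and $4r-1$, whose observations have the same law for every $m\le2r-1$. Both are $m$-informative for $m\le r-1$, and both are $\psi$-mixing at a geometric rate. For each, the lag-one autocovariance operator of $g_t$ has the same rank as its covariance operator.
\end{theorem}

The last two properties show that the failure occurs under the mixing and rank conditions that \citet{BYZ} and \citet{FP} impose.

\begin{proof}
(i) Let $y\in\cP_{\cV}$. As $y^2$ has degree at most $m$, we have $\E y(f_0^*)^2=\E y(f_0)^2=0$. Proposition \ref{P:eq} gives $\cV^*\subset\cV$. In particular $\dim\cV^*\le r$, and exchanging the two series gives equality.

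(ii) For $y\in\cP_{\cV}$, $h\neq0$ and $y'$ of degree at most $m$, we have $\E\{y(f_0^*)y'(f_h^*)\}=\E\{y(f_0)y'(f_h)\}=0$. Hence $y(f_0^*)=0$ almost surely, and we conclude as in (i).

(iii) Both series will have the form $1+\theta_t(2x-1)$ with $|\theta_t|\le\delta$, where $\delta$ is small enough for these densities to lie in $\cF$. For distinct values of $\theta$, the functions $\{1+\theta(2x-1)\}^{1/2}$ are linearly independent. Indeed, all coefficients $\binom{1/2}{k}$ are nonzero, so expanding a linear relation at $x=1/2$ gives a Vandermonde system. The dimension is thus the number of values taken by $\theta_t$.

Let $\nu^*$ be uniform on $4r-1$ points of $[-\delta,\delta]$, and let $\nu$ be its $r$-point Gaussian quadrature. So $\nu$ is a probability measure with $r$ atoms in $[-\delta,\delta]$ and the same moments as $\nu^*$ up to order $2r-1$. Let $\Pi$ be the space of polynomials in $\theta$ of degree at most $2r-1$.

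Take an orthonormal basis $p_1,\ldots,p_{r-1}$ of the mean-zero functions in $L^2(\nu)$. Define $p_j^*\in\Pi$ by $\int p_j^*y\,d\nu^*=\int p_jy\,d\nu$ for all $y\in\Pi$. In $L^2(\nu^*)$, both the mean-zero part of $\Pi$ and $\Pi^\perp$ have dimension $2r-1$. Let $(u_l)$ and $(v_l)$ be orthonormal bases of these two spaces. For small $c>0$,
\begin{align*}
\Gamma&=\Big(1+c\sum_jp_j\otimes p_j\Big)\,\nu\otimes\nu,\\
\Gamma^*&=\Big(1+c\sum_jp_j^*\otimes p_j^*+c\sum_l(u_l\otimes v_l+v_l\otimes u_l)\Big)\,\nu^*\otimes\nu^*
\end{align*}
are probability measures with marginals $\nu$ and $\nu^*$, respectively. They give the same integral to every element of $\Pi\otimes\Pi$.

Cut $\mathbb Z$ into blocks by a stationary renewal process whose gaps are $1$ or $2$ with equal probability. Independently over blocks, draw $\theta_t$ from $\nu$ in a block of length one, and $(\theta_t,\theta_{t+1})$ from $\Gamma$ in a block of length two. The second series is built in the same way from $\nu^*$ and $\Gamma^*$. When $m\le2r-1$, the conditional density of the sample of period $t$, as a function of $\theta_t$, belongs to $\Pi$. The two laws of the observations therefore agree, block by block.

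Each series is a function of a finite irreducible aperiodic Markov chain, so it is geometrically $\psi$-mixing. Two successive times share a block with probability $1/3$. On mean-zero functions of $\theta$, the lag-one covariance form thus has matrix $(c/3)I$ for the first series. For the second, in the basis $(u,v)$, it has a matrix of the form $(c/3)\left(\begin{smallmatrix}*&I\\I&0\end{smallmatrix}\right)$. Both matrices are invertible. With the linear independence above, this proves the claim about ranks.

Finally, a polynomial of degree $m\le r-1$ in the density restricts to a polynomial $y(\theta)$ of degree at most $r-1$. For both series,
\[
\E\{y(\theta_0)y(\theta_1)\}=\Big(\int y\,d\nu\Big)^2+\frac c3\operatorname{Var}_\nu(y).
\]
This is positive unless $y$ vanishes at the $r$ atoms of $\nu$, in which case $y\equiv0$.
\end{proof}

From now on, $C$ denotes constants that depend only on $s$, $L$, $q$ and the wavelet basis, unless stated otherwise. We use the standard facts that, for $\sigma\geq1$, $H^\sigma(I)$ is an algebra and is preserved by composition with smooth functions. In particular, each fixed power of $f$ is bounded in $H^s$ uniformly over $\cF$. We write $\preceq$ for the order of symmetric matrices and $\|\cdot\|_F$ for the Frobenius norm.

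\begin{prop}\label{P:B}
Let $f\in\cF$ and $g=\sqrt f$.

(i) $B_f$ has norm at most $C$ on $L^2$ and on $H^s$, and $B_f^*$ has norm at most $C$ on $H^1$.

(ii) Let $\sigma\in\{0,1\}$. Every $\ell\in H^\sigma$ with $\ip\ell g=0$ equals $B_f^*u$ for some $u$ with $\|u\|_\sigma\le C\|\ell\|_\sigma$.
\end{prop}

\begin{proof}
By \eqref{E:stein},
\[
B_f^*u=-2fu^\circ-3f'U=-2f^{-1/2}(f^{3/2}U)'.
\]
Part (i) follows from this formula and the one for $B_f$, since $f$ is bounded in $H^s$ and $f'$ in $H^{s-1}\subset H^1$. For (ii), put $U=-\frac12f^{-3/2}\int_0^{\,\cdot}\ell g$ and $u=U'$. Then $U(0)=U(1)=0$, so $u=u^\circ$ and $B_f^*u=\ell$. Since $f^{-3/2}$ is bounded in $H^2$, we have $\|U\|_{\sigma+1}\le C\|\ell\|_\sigma$.
\end{proof}

Part (iv) of the next result is what justifies minimizing over all vectors $\tau$, and not only over those of the form $\tau^V$.

\begin{prop}\label{P:Om}
Let $f\in\cF$, $g=\sqrt f$ and $\tau\in\ell^2(\cI)$.

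(i) $\|\Omega_f\tau\|^2\le C\sum_{i\in\cI}w(i)^2\tau_i^2\le C\|\tau\|^2$.

(ii) $\sum_{k\notin[J]^q}(\Omega_f\tau)_k^2\le CJ^{-2s}\|\tau\|_s^2$.

(iii) $\|\Omega_f\tau^V\|\le C\dist(g,V)$ for every $q$-dimensional $V$.

(iv) If $\tau$ is a finitely supported unit vector, there is $v\in V(\tau)$ with
\[
\|g-v\|\le C\|\tau\|_s^2\,\|\Omega_f\tau\|,\qquad\|g-v\|_{-1}\le C\|\tau\|_s^2\,\|\Theta_f\tau\| .
\]
\end{prop}

\begin{proof}
Write $B=B_f$, and let $De_k=e_k/k$. Extend $\tau$ to the antisymmetric array $\tilde\tau_k=\tau(e_{k_1},\ldots,e_{k_q})$, $k\in\N^q$. Then $\Omega_f\tau=\{(DB)^{\otimes(q-1)}\otimes B\}\tilde\tau$.

(i) The bound for $B^*$ on $H^1$ gives, by duality, $\|DB\varphi\|\le C\|D\varphi\|$. Hence $\|\Omega_f\tau\|^2\le C\sum_kw(k)^2\tilde\tau_k^2$. Among the rearrangements of a tuple, the increasing one has the largest weight $w$.

(ii) Outside $[J]^q$ we have $w(k)\le1\le J^{-s}\pi(k)^s$. Now use the bound for $B$ on $H^s$ in each of the $q$ factors.

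(iii) Choose the orthonormal basis of $V$ so that $\varphi_2,\ldots,\varphi_q$ are orthogonal to $g$. Then $\|\varphi_1-\ip{\varphi_1}gg\|=\dist(g,V)$. As $Bg=0$, this gives $\|B\varphi_1\|\le C\dist(g,V)$. Finally, $\|\Omega_f\tau^V\|\le q!\prod_j\|B\varphi_j\|$.

(iv) Let $a$ be the index used in \eqref{E:v}. Two applications of the Cauchy--Schwarz inequality give
\[
1\le\|\tau\|_s^2\sum_i\frac{\tau_i^2}{\pi(i)^2}\le\|\tau\|_s^2\,\frac{|\tau_a|}{\pi(a)}\Big(\sum_i\pi(i)^{-2}\Big)^{1/2},
\]
so that
\begin{equation}\label{E:a}
\pi(a)/|\tau_a|\le C\|\tau\|_s^2 .
\end{equation}
Consider the alternating form
\begin{equation}\label{E:G}
G(\ell_0,\ldots,\ell_q)=\sum_{j=0}^q(-1)^j\ip g{\ell_j}\,\tau(\ell_0,\ldots,\ell_{j-1},\ell_{j+1},\ldots,\ell_q).
\end{equation}
With $v=\sum_j\ip g{e_{a_j}}v_j$, definition \eqref{E:v} gives
\begin{equation}\label{E:res}
G(\ell,e_{a_1},\ldots,e_{a_q})=\tau_a\ip{g-v}\ell .
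\end{equation}
Write $\ell_j=\bar\ell_j+\ip g{\ell_j}g$ with $\bar\ell_j\perp g$, and expand $G$ multilinearly. Terms containing $g$ twice vanish, and so does the term not containing $g$. It follows that \eqref{E:G} remains true with every argument $\ell_i$ of $\tau$ replaced by $\bar\ell_i$.

By Proposition \ref{P:B}(ii), $\bar\ell_i=B^*u_i$ with $\|u_i\|_\sigma\le C\|\ell_i\|_\sigma$ for $\sigma=0,1$. Expanding each $u_i$ in the wavelet basis and using \eqref{E:Om} and the Cauchy--Schwarz inequality,
\[
|\tau(B^*u_1,\ldots,B^*u_q)|\le\min\big\{\|\Omega_f\tau\|\,\|u_q\|,\ \|\Theta_f\tau\|\,\|u_q\|_1\big\}\prod_{j<q}\|u_j\|_1 .
\]
Apply this to the $q+1$ terms on the left of \eqref{E:res}, moving $\bar\ell$ to the last position when it occurs. Since $\|e_k\|_1=k$, we obtain
\[
|\tau_a|\,|\ip{g-v}\ell|\le C\pi(a)\min\big\{\|\Omega_f\tau\|\,\|\ell\|,\ \|\Theta_f\tau\|\,\|\ell\|_1\big\}
\]
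for all $\ell\in H^1$. Duality and \eqref{E:a} complete the proof.
\end{proof}

In the next two results the densities are an arbitrary fixed sequence. The results apply to random densities by conditioning, so no stationarity or mixing is required.

\begin{prop}\label{P:sand}
Let $f_1,\ldots,f_n\in\cF$ and $2q\le m\le n^{2s}$. In the notation of Section \ref{S:within}, with probability at least $1-C/A$,
\[
T_q\le C\inf_{\dim V=q}\{\Delta(V)+\eta\cR(V)^2\}\qquad\text{and}\qquad\Delta_q\le\Delta(\hat V_q)\le C\,T_q^3/\eta^2 .
\]
\end{prop}

\begin{proof}
Put $\Omega_t=\E\hat\Omega_{t1}$, $K=n^{-1}\sum_t\Omega_t^\top\Omega_t$ and $M=K+\eta W$. Since $m\le n^{2s}$ we have $J\le Cn$, and so
\begin{equation}\label{E:tune}
J^{-2s}\le\epsilon^2\le\eta,\qquad\frac J{nm^2}\le C\epsilon^4,\qquad\frac J{nm}\le C\epsilon^2 .
\end{equation}

\emph{Step 1: one period.} Identify $u\in\R^J$ with $\sum_ku_ke_k$. For a group $G_j$ in \eqref{E:Omhat}, define the random $J\times J$ matrix $Y_j$ by
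\[
(Y_ju)_i=i^{-s}|G_j|^{-1}\sum_{X\in G_j}\kappa_X(u,e_i),
\]
and let $\bar Y=\E Y_j$. By \eqref{E:emb} and the boundedness of the densities,
\[
\E\sum_ii^{-2s}\kappa_X(u,e_i)^2\le C\,\E\{u^\circ(X)^2+U(X)^2\}\le C\|u\|^2 .
\]
As $|G_j|\ge m/(4q)$, it follows that
\begin{equation}\label{E:Y}
\E Y_j^\top Y_j\preceq CI,\qquad\E(Y_j-\bar Y)^\top(Y_j-\bar Y)\preceq CI/m .
\end{equation}
Expanding the determinant in \eqref{E:Omhat} gives
\begin{equation}\label{E:ten}
W^{-1/2}\hat\Omega^\top=\mathcal A\,(Y_1\otimes\cdots\otimes Y_q)\diag\{w(k)\}.
\end{equation}
Here $(\mathcal Ay)_i$ is the signed sum of $y$ over the rearrangements of $i$, so $\|\mathcal A\|^2=q!$. Moreover,
\[
Y_1\otimes\cdots\otimes Y_q-\bar Y^{\otimes q}=\sum_{j=1}^qY_1\otimes\cdots\otimes Y_{j-1}\otimes(Y_j-\bar Y)\otimes\bar Y^{\otimes(q-j)} .
\]
The factors in each summand are independent. Hence, by \eqref{E:Y}, the independent centred matrices $Z_{tb}=W^{-1/2}(\hat\Omega_{tb}-\Omega_t)^\top$, $b=1,2$, satisfy $\Sigma_t:=\E Z_{tb}^\top Z_{tb}\preceq(C/m)\diag\{w(k)^2\}$. Since $\sum_{k\in[J]^q}w(k)^2\le CJ$,
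\begin{equation}\label{E:Sig}
\|\Sigma_t\|\le C/m,\qquad\tr\Sigma_t\le CJ/m .
\end{equation}

\emph{Step 2: a trace bound.} The quantity $\tr\{K(K+\eta W)^{-1}\}$ is increasing in $K$, and $K\preceq C\diag\{w(i)^2\}$ by Proposition \ref{P:Om}(i). Write $P=i_1\cdots i_{q-1}$. Using $\eta\ge J^{-2s}$ and the inequality $\sum_{j\ge1}\min\{1,(x/j)^{2s}\}\le2x$ for $x>0$, we get
\begin{equation}\label{E:eff}
\tr(KM^{-1})\le\sum_{i\in\cI}\min\big\{1,\,CJ^{2s}P^{-2s-2}i_q^{-2s}\big\}\le CJ\sum_{i_1,\ldots,i_{q-1}}P^{-1-1/s}\le CJ .
\end{equation}

\emph{Step 3: relative error.} The matrix $\hat K-K$ is the symmetric part of $W^{1/2}N_1M^{1/2}+W^{1/2}N_2W^{1/2}$, where
\[
N_1=\frac1n\sum_t(Z_{t1}+Z_{t2})\Omega_tM^{-1/2},\qquad N_2=\frac1n\sum_tZ_{t1}Z_{t2}^\top .
\]
By independence, \eqref{E:tune}, \eqref{E:Sig} and \eqref{E:eff},
\[
\E\|N_1\|_F^2\le\frac C{nm}\tr(KM^{-1})\le C\epsilon^2,\qquad\E\|N_2\|_F^2=\frac1{n^2}\sum_t\tr\Sigma_t^2\le C\epsilon^4 .
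\]
Since $\|M^{-1/2}W^{1/2}\|\le\eta^{-1/2}$,
\[
\|M^{-1/2}(\hat K-K)M^{-1/2}\|\le\eta^{-1/2}\|N_1\|_F+\eta^{-1}\|N_2\|_F .
\]
Markov's inequality now shows that, with probability at least $1-C/A$,
\begin{equation}\label{E:sand}
\tfrac12M\preceq\hat K+\eta W\preceq\tfrac32M .
\end{equation}

\emph{Step 4: conclusion on the event \eqref{E:sand}.} Given $V$, let $\tau$ be the restriction of $\tau^V$ to $\cI_J$, so that $\|\tau^V-\tau\|^2\le J^{-2s}\cR(V)^2$. If this bound is at most $1/2$, then $\|\tau\|^2\ge1/2$, and parts (i) and (iii) of Proposition \ref{P:Om} give
\[
\tau^\top M\tau\le C\{\Delta(V)+\eta\cR(V)^2\}.
\]
Otherwise $\eta\cR(V)^2>1/2$, and the diagonal entry of $M$ at $(1,\ldots,q)$ is at most $C(1+\eta)\le C\eta\cR(V)^2$. This proves the first assertion.

Next, $\hat\tau^\top M\hat\tau\le2T_q$. Thus $\|\hat\tau\|_s^2\le2T_q/\eta$, and Proposition \ref{P:Om}(ii) gives $n^{-1}\sum_t\|\Omega_{f_t}\hat\tau\|^2\le CT_q$. By Proposition \ref{P:Om}(iv), $\Delta(\hat V_q)\le C\|\hat\tau\|_s^4\,T_q\le CT_q^3/\eta^2$.
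\end{proof}

Consider now the following hypotheses about $(f_1,\ldots,f_n)\in\cF^n$:
\[
H_0:\ g_1,\ldots,g_n\in V\text{ for some }V\text{ with }\dim V=q\text{ and }\cR(V)\le R;\qquad H_1:\ \Delta_q\ge\rho^2 .
\]
The bound on $\cR(V)$ expresses the usual assumption of smooth eigenfunctions. No lower bound or gap is imposed on the eigenvalues. Let $\mathcal E(\rho)$ be the infimum, over all tests, of the sum of the largest error probabilities under $H_0$ and under $H_1$.

\begin{theorem}\label{T:rate}
Fix $s\geq2$, $L$, $q$, a sufficiently large $R$, and $\gamma\in(0,1)$. There are positive constants $C_\gamma$, $c_\gamma$ and $\rho_0$, not depending on $n$ or $m$, for which the following hold with $\epsilon=(nm^2)^{-s/(4s+1)}$.

(i) If $2q\le m\le n^{2s}$, then $\mathcal E(C_\gamma\epsilon)\le\gamma$. This is achieved by rejecting for large $T_q$.

(ii) For all large $n$ and every $m$, $\mathcal E(c_\gamma\epsilon)\ge1-\gamma$.

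(iii) If $m\le2q-1$, then $\mathcal E(\rho_0)\to1$ as $n\to\infty$.
\end{theorem}

\begin{proof}
(i) Let $C\geq1$ be the constant of Proposition \ref{P:sand}. Take $A=2C/\gamma$ and reject when $T_q>C\eta R^2$. On the event of that proposition, $H_0$ implies acceptance, and acceptance implies $\Delta_q\le C^4R^6A\epsilon^2$.

(ii) Let $b$ be a smooth function with compact support in $(0,1)$, with $\|b\|=1$ and $b(1-x)=-b(x)$. For $J=\lceil\epsilon^{-1/s}\rceil$, the functions $b_k(x)=J^{1/2}b(Jx-k+1)$, $k\le J$, are orthonormal and have disjoint supports. Let $\Xi=(\chi_{tk})$ be an $n\times J$ matrix of independent uniform signs, and put
\[
f_t=1+\delta\sum_{k\le J}\chi_{tk}b_k,\qquad\delta=cJ^{-s-1/2}.
\]
For integers $0\leq N\le\lceil s\rceil$, the $H^N$ norm of $f_t-1$ is at most $C\delta J^{N+1/2}$. By interpolation, $\|f_t-1\|_s\le Cc$. Hence $f_t\in\cF$ when $c$ is small.

By the antisymmetry of $b$, we have $\ip{g_t}{b_k}=\beta\chi_{tk}$, where
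\[
\beta=\delta\int_I\frac{b_k^2}{1+(1+\delta b_k)^{1/2}}\ge\delta/3 .
\]
Projecting onto the span of the $b_k$ gives $n\Delta_q\ge\beta^2(nJ-q\|\Xi\|^2)$. Also $\E\|\Xi\|^4\le\E\|\Xi^\top\Xi\|_F^2\le n^2J+nJ^2$. So, with probability at least $1-4q^2(J^{-1}+n^{-1})$,
\[
\Delta_q\ge\beta^2J/2\ge c^2J^{-2s}/18\ge c^24^{-s}\epsilon^2/18 .
\]

The sequence $f_t\equiv1$ belongs to $H_0$ for large $R$. Under it, the likelihood ratio of the mixture over $\Xi$ has second moment
\[
\big\{\E(1+\delta^2\chi^\top\chi')^m\big\}^n\le\cosh(m\delta^2)^{nJ}\le\exp(nm^2J\delta^4/2)\le\exp(c^4/2),
\]
where $\chi,\chi'$ are independent sign vectors of length $J$. With $c_\gamma=c\,2^{-s}/\sqrt{18}$, it follows that
\[
\mathcal E(c_\gamma\epsilon)\ge1-(e^{c^4/2}-1)^{1/2}-4q^2(J^{-1}+n^{-1}).
\]
Take $c$ small and $n$ large.

(iii) Use as priors the two series of Theorem \ref{T:id}(iii) with $r=q$. The first lies in $H_0$ for large $R$. For the second, $\Delta_q$ converges to a positive constant by the ergodic theorem. The two laws of the data coincide.
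\end{proof}

\begin{theorem}\label{T:est}
Suppose that:

C1. $(f_t)$ is stationary and ergodic, with dimension $r<\infty$.

C2. $f_0\in\cF$ almost surely.

\noindent Then the following hold as $n\to\infty$.

(i) If $2r\le m\le n^{2s}$, then $P(\hat r=r)\to1$. The squared Hilbert--Schmidt distance between the projections onto $\hat V_{\hat r}$ and $\cV$ is $O_p(\epsilon^2\log n)$.

(ii) If $m\ge r$ is fixed and the series is $m$-informative, then $P(\tilde r=r)\to1$.
\end{theorem}

\begin{proof}
In this proof, constants may also depend on the law of the series, and in part (ii) on $m$. By C2, $\cV\subset H^s$, so $\cR(\cV)<\infty$.

(i) By the ergodic theorem, $n^{-1}\sum_tg_t\otimes g_t$ converges to a positive definite operator on $\cV$. Its smallest eigenvalue on $\cV$ therefore exceeds some $c>0$ for all large $n$. Apply Proposition \ref{P:sand} conditionally on the densities, for each $q\le r$. With probability tending to one, $T_r\le C\eta$, while $T_q^3\ge c\eta^2/C$ for $q<r$. Since $\eta\log^3n\to0$, this gives $\hat r=r$. On the same event $\Delta(\hat V_r)\le C\eta$. For an orthonormal basis $(\varphi_j)$ of $\cV$, the squared distance between the projections is
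\[
2\sum_j\dist^2(\varphi_j,\hat V_r)\le2\Delta(\hat V_r)/c .
\]

(ii) We use the notation of Section \ref{S:lag}. Let $\bar M_h$ be the conditional mean of $\hat M_h$ given all densities. By \eqref{E:ten} and the first bound in \eqref{E:Y}, which holds for any group size, the conditional mean of $\|\hat\Theta_tW^{-1/2}\|_F^2$ is at most $C\sum_k\pi(k)^{-2}\le C$. The conditional mean of $\|\zeta_t\|^2$ is bounded as well. Each summand of $\hat M_h$ is conditionally independent of all but at most two others. Hence
\[
\E\sum_{0<|h|\le p}\|(\hat M_h-\bar M_h)W^{-1/2}\|_F^2\le Cp/n=o(\eta).
\]
With probability tending to one, $S_q$ therefore lies between $\bar S_q/2$ and $2\bar S_q$, where
\[
\bar S_q=\min_{\|\tau\|=1}\Big\{\sum_{0<|h|\le p}\|\bar M_h\tau\|^2+\eta\|\tau\|_s^2\Big\}.
\]

For $q=r$, let $\tau$ be the restriction of $\tau^{\cV}$ to $\cI_J$. Parts (i) and (iii) of Proposition \ref{P:Om} give $\|\Theta_{f_t}\tau\|^2\le CJ^{-4}\le C\eta$ for every $t$. Thus $\bar S_r\le Cp\eta=o(n^{-2/5})$.

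Now let $q<r$. The entries of $\zeta_t$ have conditional means $z_l(f_t)=\prod_j\{\ip{f_t}{e_{l_j}}/l_j\}$. Every polynomial of degree at most $m$ is a uniform limit on $\cF$ of linear combinations of the $z_l$. Since $f_0$ lies in the finite-dimensional space $\cV^2$, the random variables $y(f_0)$, with $y$ of degree at most $m$, form a finite-dimensional space.

As the series is $m$-informative, the linear functionals $y\mapsto\E\{y(f_0)z_l(f_h)\}$, with $h\ne0$ and $l\in\N^m$, separate the points of this space. Finitely many of them already do so. By the ergodic theorem there is $c>0$ such that, almost surely, for all large $n$ and all such $y$,
\[
\sum_{0<|h|\le p}\ \sum_{l\in[J]^m}\Big\{\frac1n\sum_ty(f_t)z_l(f_{t+h})\Big\}^2\ge c\,\E y(f_0)^2 .
\]
Apply this to $y(f)=(\Theta_f\tau)_k$ and sum over $k\in[J]^q$. Bounding the other rows by Proposition \ref{P:Om}(ii), we obtain, for all $\tau\in\R^{\cI_J}$,
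\begin{equation}\label{E:lag}
\E\|\Theta_{f_0}\tau\|^2\le C\Big\{\sum_{0<|h|\le p}\|\bar M_h\tau\|^2+\eta\|\tau\|_s^2\Big\}.
\end{equation}

In the norm $\|\cdot\|_{-1}$, the second moment operator of $g_0$ still has rank $r>q$. So the mean squared distance in this norm from $g_0$ to any $q$-dimensional space is at least some $c'>0$. Proposition \ref{P:Om}(iv) gives $c'\le C\|\tau\|_s^4\,\E\|\Theta_{f_0}\tau\|^2$ for every unit $\tau\in\R^{\cI_J}$. At the minimizer defining $\bar S_q$, this and \eqref{E:lag} yield $c'\le C\bar S_q^3/\eta^2$. Hence $\bar S_q$ is at least a constant times $n^{-1/3}$, and $P(S_q>n^{-2/5})\to1$.
\end{proof}

\section{Counterexamples}\label{S:ex}

The following examples show that continuity cannot be dropped from Theorem \ref{T:id}, and that $r$ cannot be replaced by the rank $d$ of the centred covariance.

\begin{prop}\label{P:neg}
Let $m$ be any positive integer.

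(i) There are two stationary series of step densities on three cells, bounded away from zero, of dimensions $2$ and $3$, whose observations have the same law.

(ii) There are two geometrically $\psi$-mixing stationary series of smooth positive densities, both of dimension $3$, whose observations have the same law. The covariance and lag-one autocovariance operators of $g_t$ have rank $2$ for the first series and rank $3$ for the second.
\end{prop}

\begin{proof}
Let $u\mapsto f^u$, $u\in\R$, be a real-analytic curve of densities in a finite-dimensional space of bounded functions. Let $\nu$ be uniform on a compact interval, and let $u_0\in\R$. The functions $u\mapsto y(f^u)$, with $y$ of degree at most $m$, form a finite-dimensional space of analytic functions that contains the constants. By analyticity, the inner product of $L^2(\nu)$ is nondegenerate on this space. Evaluation at $u_0$ is thus represented by some element $k$ of it. For small $c>0$,
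\[
\nu'=(1-ck)\nu+c\,\delta_{u_0}
\]
is a probability measure whose support contains $u_0$ and the support of $\nu$. A sample of size $m$ from $f^u$ has the same law for $u\sim\nu$ as for $u\sim\nu'$.

(i) On three equal cells, let $f^u$ be proportional to $(\cos^2u,\ \sin^2u,\ (\cos u+\sin u)^2)$. Take $\nu$ on $[\pi/8,3\pi/8]$ and $u_0=-\pi/8$. On the support of $\nu$, the third value of $\sqrt{f^u}$ is the sum of the first two. At $u_0$ it is their difference. Draw the $u_t$ independently from $\nu$ for one series and from $\nu'$ for the other.

(ii) Let $\varphi_j(x)=\sqrt2\cos(\pi jx)$ and
\[
f^u=\tfrac1{16}\big\{\sqrt{15}\,(\cos u+\varphi_1\sin u)+\varphi_2\big\}^2 .
\]
The expression in braces is positive on $I$ when $|u|\le0.1$, and negative on $I$ at $u_0=\pi$. Therefore $\ip{\sqrt{f^u}}{\varphi_2}$ equals $1/4$ in the first case and $-1/4$ in the second.

For $|u|\le0.1$ the square roots trace an arc of a circle. We may thus choose uniform laws $\nu_1,\nu_2,\nu_3$ on short subintervals of $[-0.1,0.1]$ under which the means of $\sqrt{f^u}$ are affinely independent. Put $\nu_4=\nu_1$ for the first series and $\nu_4=\nu_1'$ for the second. Let $(a_t)$ be the stationary chain on $\{1,2,3,4\}$ that keeps its state with probability $1/2$ and is otherwise redrawn uniformly. Given this chain, draw the $u_t\sim\nu_{a_t}$ independently.

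Both series are geometrically $\psi$-mixing, and their observations have the same law. The lag-one autocovariance of $g_t$ is half the covariance of $\E(g_t\mid a_t)$. In the first series, all $g_t$ lie in the plane $\ip g{\varphi_2}=1/4$ of the span of $1,\varphi_1,\varphi_2$, so both ranks are $2$. In the second, the fourth conditional mean is off this plane, so both ranks are $3$.
\end{proof}

\section{Discussion}\label{S:disc}

We have examined the proposal of \citet{FP} to assess the dimension of a density time series through its square roots, when each period supplies few observations. Their parameter $d$ cannot be consistently estimated from samples of any fixed size, by any method. Once the mean function is counted among the components, the dimension $r$ and the space itself are identified from $2r$ observations per period, or from $r$ under serial dependence, and from no fewer in general. With $2r$ observations, an eigenanalysis tests the dimension at the minimax rate. The exponent of that rate does not depend on $r$, so the nonlinearity of the square root costs only a minimal sample size and a constant.

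Some questions remain open. The optimal test uses the smoothness $s$, and its critical value involves a constant that we have not made explicit. A bootstrap calibration and a numerical study would be needed for routine use. For $r\le m<2r$ we have proved consistency but no optimal rate, and we do not claim that the rate for $\cV$ in Theorem \ref{T:est} is optimal. We also do not know whether a finite threshold exists for the dimension of a series of quantile functions.

\begin{thebibliography}{99}\small

\bibitem[Bathia et al.(2010)]{BYZ} Bathia, N., Yao, Q., Ziegelmann, F. (2010). Identifying the finite dimensionality of curve time series. \emph{Ann. Statist.}, 38, 3352--3386.

\bibitem[Bochnak et al.(1998)]{BCR} Bochnak, J., Coste, M., Roy, M.-F. (1998). \emph{Real Algebraic Geometry}. Springer.

\bibitem[Cohen et al.(1993)]{CDV} Cohen, A., Daubechies, I., Vial, P. (1993). Wavelets on the interval and fast wavelet transforms. \emph{Appl. Comput. Harmon. Anal.}, 1, 54--81.

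\bibitem[Dai(2022)]{Dai} Dai, X. (2022). Statistical inference on the Hilbert sphere with application to random densities. \emph{Electron. J. Stat.}, 16, 700--736.

\bibitem[Fonseca and Pinheiro(2018)]{FP} Fonseca, R. V., Pinheiro, A. (2018). Wavelet estimation of the dimensionality of curve time series. arXiv:1809.00737.

\bibitem[Hall and Vial(2006)]{HV} Hall, P., Vial, C. (2006). Assessing the finite dimensionality of functional data. \emph{J. R. Stat. Soc. B}, 68, 689--705.

\bibitem[Harris(1992)]{Har} Harris, J. (1992). \emph{Algebraic Geometry: A First Course}. Springer.

\bibitem[Horta and Ziegelmann(2018)]{HZ} Horta, E., Ziegelmann, F. (2018). Dynamics of financial returns densities: a functional approach applied to the Bovespa intraday index. \emph{Int. J. Forecast.}, 34, 75--88.

\bibitem[Hyv\"arinen(2005)]{Hyv} Hyv\"arinen, A. (2005). Estimation of non-normalized statistical models by score matching. \emph{J. Mach. Learn. Res.}, 6, 695--709.

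\bibitem[Ingster(1987)]{Ing} Ingster, Yu. I. (1987). Minimax testing of nonparametric hypotheses on a distribution density in the $L_p$ metrics. \emph{Theory Probab. Appl.}, 31, 333--337.

\bibitem[Petersen and M\"uller(2016)]{PM} Petersen, A., M\"uller, H.-G. (2016). Functional data analysis for density functions by transformation to a Hilbert space. \emph{Ann. Statist.}, 44, 183--218.

\bibitem[Pinheiro and Vidakovic(1997)]{PV} Pinheiro, A., Vidakovic, B. (1997). Estimating the square root of a density via compactly supported wavelets. \emph{Comput. Statist. Data Anal.}, 25, 399--415.

\bibitem[Qiu et al.(2020)]{QDZ} Qiu, J., Dai, X., Zhu, Z. (2020). Nonparametric estimation of repeated densities with heterogeneous sample sizes. arXiv:2012.10009.

\bibitem[Srivastava et al.(2007)]{SJJ} Srivastava, A., Jermyn, I., Joshi, S. (2007). Riemannian analysis of probability density functions with applications in vision. \emph{IEEE Conference on Computer Vision and Pattern Recognition}.

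\bibitem[Vandermeulen and Scott(2019)]{VS} Vandermeulen, R. A., Scott, C. D. (2019). An operator theoretic approach to nonparametric mixture models. \emph{Ann. Statist.}, 47, 2704--2733.

\bibitem[Wu et al.(2013)]{WMZ} Wu, S., M\"uller, H.-G., Zhang, Z. (2013). Functional data analysis for point processes with rare events. \emph{Statist. Sinica}, 23, 1--23.

\bibitem[Zhan and Hart(2014)]{ZH} Zhan, D., Hart, J. D. (2014). Testing equality of a large number of densities. \emph{Biometrika}, 101, 449--464.

\bibitem[Zhang and Chen(2021)]{ZC} Zhang, A. G., Chen, J. (2021). Density ratio model with data-adaptive basis function. arXiv:2103.03445.

\bibitem[Zhang et al.(2020)]{ZKP} Zhang, C., Kokoszka, P., Petersen, A. (2020). Wasserstein autoregressive models for density time series. arXiv:2006.12640.

\bibitem[Zhu and M\"uller(2024)]{ZM} Zhu, C., M\"uller, H.-G. (2024). Spherical autoregressive models, with application to distributional and compositional time series. \emph{J. Econometrics}, 239, 105389.

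\end{thebibliography}

\end{document}
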